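# Leave-subject-out cross-validation of the working correlation can slow regression splines to a logarithmic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Huang (2012) showed that, under five regularity conditions, the leave-subject-out cross-validation (LsoCV) score tracks the squared error loss for each predetermined working correlation matrix. We ask what these conditions guarantee for the matrix that minimizes the score. Consider a regression spline with $p$ coefficients, fitted to $n$ subjects with bounded cluster sizes and variances. If the conditions hold uniformly over a class that contains the identity and has condition numbers at most $\kappa$, the selected loss is at most of the order of the working independence risk plus $\sqrt\kappa\,p/n$. We show that this bound is attained, up to logarithmic factors, for every polynomially large $\kappa$ that the conditions allow. The example has Gaussian errors, four observations per subject, splines of any odd degree and one correlation parameter per knot interval. With cubic splines, working independence achieves the loss $O_p(n^{-8/9})$, while LsoCV can give a loss of order at least $(\log n)^{-8}$ with all five conditions in force. When the correlation parameters are unrestricted, the order of the loss is between $(\log n)^{-3}$ and $(\log n)^{-2}$.

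## 1. Introduction

Marginal regression for longitudinal data usually weights the observations of each subject by a working correlation matrix [Liang and Zeger (1986)]. A wrong but well-conditioned choice costs a constant factor in efficiency. To recover that factor, one may choose the matrix from the data, and a natural tool is the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991). This paper shows that the attempt can cost the entire polynomial rate of convergence.

Let the subjects $i=1,\dots,n$ have independent response vectors $y_i$, with means $\mu_i$ and covariance matrices $\Sigma_i$. Given spline design matrices $X_i$ with $p$ columns and working correlation matrices $W_i$, the regression spline estimator minimizes
$$
\sum_{i=1}^n (y_i-X_i\beta)^TW_i^{-1}(y_i-X_i\beta). \tag{1}
$$
Xu and Huang (2012) gave five conditions under which the LsoCV score equals the squared error loss, up to a term free of tuning parameters and a vanishing relative error. They proved the same for a cheaper approximation, LsoCV\*. On this basis they proposed comparing working correlations by LsoCV, and recommended unpenalized splines for the purpose. Their theorems treat one predetermined matrix at a time, which suffices for a fixed list of candidates. One might hope that imposing the conditions uniformly over a larger class would make the minimizer optimal in the sense of Li (1986), or at least rate optimal.

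Later work encourages this hope. Gao et al. (2016) proved that LsoCV selects asymptotically optimal model averaging weights. Feng and Simon (2019) studied estimators that are Lipschitz in $J$ tuning parameters. They showed that tuning on a validation sample, or by an averaged form of $K$-fold cross-validation, costs about $J/n$, up to logarithmic factors. This suggests that tuning $p$ parameters should be almost harmless when the oracle loss is of order $p/n$. On the negative side, Tibshirani and Rosset (2019) quantified the optimism of a minimized unbiased risk estimate. Other criteria for the working correlation were studied by Pan and Connett (2002) and Hin and Wang (2009). We know of no earlier result in which selecting it by LsoCV changes the rate of convergence.

We determine the worst case up to logarithmic factors. Theorem 2.1 bounds the cost of selection by $\sqrt\kappa\,p/n$, where $\kappa$ bounds the condition numbers of the candidates. For bounded cluster sizes and variances, the five conditions therefore preserve the consistency of working independence. Theorems 2.2 and 2.3, the main results, show that they preserve no polynomial rate. These theorems concern a Gaussian model with four observations per subject, splines of odd degree and one correlation parameter per knot interval. The true correlation and working independence are both candidates. The fit is affine in the parameters, and LsoCV is a convex quadratic function of them. Moreover, a moment estimator in the same class is as efficient as the true correlation (Theorem 3.1), so the failure is due to the criterion.

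The logarithmic rate comes from the small singular values of a random band matrix. Dyson (1953) discovered that such singular values are abnormally frequent in a disordered chain. Kotowski and Virág (2017) proved the corresponding law for the counting function of general nearest-neighbor chains. Brouwer, Mudry and Furusaki (2000) found by physical arguments that the effect persists for an odd number of coupled chains. We need a version for the matrices generated by B-splines, localized at one prescribed scale, and we prove it directly.

Section 2 gives the setting, the example and the bounds. Section 3 treats the moment estimator. All proofs are in the Appendix.

## 2. Leave-subject-out cross-validation of the working correlation

### 2.1. Criteria and loss function

Stack the $y_i$, $\mu_i$ and $X_i$ into $Y$, $\mu$ and $X$, where $X$ has rank $p$. Let $W$ and $\Sigma$ be block diagonal with blocks $W_i$ and $\Sigma_i$. The fit from (1) is $AY$, where
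$$
A=A(W)=X(X^TW^{-1}X)^{-1}X^TW^{-1}.
$$
Let $A_{ii}$ be the diagonal block of $A$ for subject $i$, and $\hat e_i$ the corresponding block of $\hat e=Y-AY$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm. The loss and the risk are
$$
L(W)=n^{-1}|AY-\mu|^2,\qquad R(W)=E\,L(W).
$$

The score $\mathrm{LsoCV}(W)$ is the average over $i$ of the squared error in predicting $y_i$ from the other subjects. The shortcut formula of Xu and Huang (2012, Lemma 3.1) and their approximation to it are
$$
\mathrm{LsoCV}(W)=\frac1n\sum_i|(I-A_{ii})^{-1}\hat e_i|^2,\qquad
\mathrm{LsoCV}^*(W)=\frac1n|\hat e|^2+\frac2n\sum_i\hat e_i^TA_{ii}\hat e_i. \tag{2}
$$

### 2.2. Regularity conditions

Put $\kappa(W)=\lambda_{\max}(W)/\lambda_{\min}(W)$ and $\xi(\Sigma,W)=\lambda_{\max}(\Sigma W^{-1})\lambda_{\max}(W)$. Since $A^2=A$ and $\operatorname{tr}(A)=p$, the conditions of Xu and Huang take the following form.

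*Condition 1.* The variables $u_i^T\Sigma_i^{-1/2}(y_i-\mu_i)$, $|u_i|=1$, have uniformly bounded fourth moments.

*Condition 2.* $\max_i\operatorname{tr}(A_{ii})=O(p/n)=o(1)$.

*Condition 3.* $\xi(\Sigma,W)=o\{nR(W)\}$.

*Condition 4.* $\xi(\Sigma,W)\,p^2/n=o\{\operatorname{tr}(A^TA\Sigma)\}$.

*Condition 5.* $\kappa(W)\,p^2/n^2=o(1)$.

The conditions hold *uniformly* over a class $\mathcal W_n$ if these bounds are uniform in $W\in\mathcal W_n$. In that case the theorems of Xu and Huang apply to every nonrandom sequence of candidates.

### 2.3. An example: a working correlation that depends on the covariate

For $t\in\mathbb R$, define the correlation matrix
$$
\Omega(t)=\begin{pmatrix}1&\alpha&\gamma&\gamma\\ \alpha&1&\gamma&\gamma\\ \gamma&\gamma&1&-\alpha\\ \gamma&\gamma&-\alpha&1\end{pmatrix},
\qquad \alpha=\frac{t}{1+t^2},\quad \gamma=\frac{t^2}{2(1+t^2)}.
$$
Its eigenvalues are $1\pm\alpha$ and $1\pm t(1+t^2)^{-1/2}$. With $u=\frac12(1,1,1,1)^T$ and $v=\frac12(1,1,-1,-1)^T$, direct calculation gives
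$$
\frac{I}{2(1+t^2)}\le\Omega(t)\le 2I,\qquad \Omega(t)^{-1}u=u-tv,\qquad v^T\Omega(t)v=\frac1{1+t^2}. \tag{3}
$$

Fix $\theta_0\ne0$. The data follow a model with one subject-level covariate,
$$
y_{ij}=f(x_i)+\varepsilon_{ij},\quad j=1,\dots,4,\qquad x_i=\frac{i-1/2}{n},\qquad \varepsilon_i\overset{\text{i.i.d.}}\sim N\{0,\Omega(\theta_0)\}. \tag{4}
$$
We fit $f$ by splines of degree $q$, with simple knots that cut $[0,1]$ into $d$ equal intervals, so that $p=d+q$. We assume:

(a) The degree $q$ is fixed and odd.

(b) The ratio $m=n/d$ is an integer, and $n^a\le d\le n^{1/4}$ for a fixed $a>0$.

(c) The best mean squared spline approximation error of $f$ at the design points is $O(d/n)$.

Assumption (c) holds if $f\in C^{q+1}[0,1]$ and $d\asymp n^{1/(2q+3)}$, which is the usual optimal number of knots.

Let $b(i)\in\{1,\dots,d\}$ index the interval that contains $x_i$. The candidates are
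$$
W(\theta)=\operatorname{diag}\{\Omega(\theta_{b(1)}),\dots,\Omega(\theta_{b(n)})\},\qquad \theta=(\theta_1,\dots,\theta_d)^T\in\mathbb R^d.
$$
Thus $W(0)=I$ and $W(\theta_0\mathbf 1)=\Sigma$. We abbreviate $L\{W(\theta)\}$ to $L(\theta)$, and likewise for the two criteria.

The fit has a simple form. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the splines evaluated at the design points, and let $Q=I-P$. Put $w_i=u^Ty_i$, $z_i=v^Ty_i$ and $\mathbf f_i=2f(x_i)$. By (3),
$$
w=\mathbf f+\theta_0z+\eta,
$$
where $\eta\sim N(0,I)$ and $z\sim N(0,s_0I)$ are independent and $s_0=(1+\theta_0^2)^{-1}$. Let $Z$ be the $n\times d$ matrix with entries $Z_{ib}=z_i1\{b(i)=b\}$.

Every column of $X_i$ is a multiple of $u$, and $u^T\Omega(t)^{-1}u=1$. Hence (1) reduces to ordinary least squares with the response $w-Z\theta$. The fit for subject $i$ is $\{P(w-Z\theta)\}_i\,u$, and
$$
nL(\theta)=|Q\mathbf f|^2+|P(\theta_0z+\eta)-PZ\theta|^2. \tag{5}
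$$
In particular, working independence has risk $R(I)\asymp p/n$.

### 2.4. Heuristic explanation

This subsection is informal and is not used in the proofs. Up to constants, $n\,\mathrm{LsoCV}(\theta)$ behaves like
$$
|G\theta|^2+m^{-1}|\theta|^2-2\theta_0\mathbf 1^T\theta,
$$
where $G$ is a random matrix with $q+1$ nonzero diagonals. The linear term averages over many subjects and is nearly deterministic. The term $|G\theta|^2$ does not average out, however large $m$ is.

A singular value $\sigma$ of $G$ contributes about $\sigma^2/(\sigma^2+m^{-1})^2$ to $nL$ at the minimizer. This is of order $m$ when $\sigma\asymp m^{-1/2}$. For odd $q$, the proportion of singular values near that scale is only logarithmically small, about $(\log m)^{-3}$. So $nL$ should be about $dm/\log^3m\asymp n/\log^3n$.

### 2.5. Rates of the selected estimator

The first result holds for any design and any number of candidates.

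**Theorem 2.1.** *Suppose that $\operatorname{tr}(\Sigma)=O(n)$. Let Conditions 2 and 5 hold uniformly over a class $\mathcal W_n$ that contains $I$, and let $\kappa_n=\sup_{W\in\mathcal W_n}\kappa(W)$. If $\hat W$ minimizes LsoCV or LsoCV\* over $\mathcal W_n$, then*
$$
L(\hat W)=O_p\{R(I)+\sqrt{\kappa_n}\,p/n\}.
$$

Condition 5 says exactly that the second term tends to zero. Returning to the example, we first leave the parameters unrestricted.

**Theorem 2.2.** *In model (4) under (a)–(c), there are constants $0<c<C$ such that, with probability tending to one, LsoCV has a unique minimizer $\hat\theta$ over $\mathbb R^d$ and*
$$
\frac{c}{\log^3n}\le L(\hat\theta)\le\frac{C}{\log^2n}.
$$

The unrestricted class contains nearly singular matrices that the regularity conditions exclude. Enforcing the conditions does not remove the failure. For a given $\kappa_n$, put $r=\sqrt{\kappa_n}/(4\log^4n)$ and
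$$
\Theta_n=\bigl\{\theta:\ |\theta|\le r\sqrt d,\ \ |\theta|_\infty\le(1+|\theta|/\sqrt d)\log^4n\bigr\}.
$$

**Theorem 2.3.** *In model (4) under (a)–(c), let $n^a\le\kappa_n=o(n^2/p^2)$.*

*(i) For large $n$, the class $\{W(\theta):\theta\in\Theta_n\}$ contains $I$ and $\Sigma$, and its condition numbers are at most $\kappa_n$. Conditions 1–5 hold uniformly over it.*

*(ii) There is a constant $c>0$ such that, with probability tending to one, every minimizer $\hat\theta$ of LsoCV or of LsoCV\* over $\Theta_n$ satisfies*
$$
L(\hat\theta)\ge\frac{c}{\log^7n}\,\frac{\sqrt{\kappa_n}\,p}{n}.
$$
*In particular, the choice $\kappa_n=\{n/(p\log n)\}^2$ gives $L(\hat\theta)\ge c(\log n)^{-8}$.*

Thus Theorem 2.1 is sharp up to a power of $\log n$ throughout the polynomial range of $\kappa_n$. For cubic splines with $f\in C^4[0,1]$ and $d\asymp n^{1/9}$, ignoring the correlation gives the loss $O_p(n^{-8/9})$, while cross-validating it can give only a logarithmic rate.

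**Remark 1.** These results do not contradict the theorems of Xu and Huang. They show that Conditions 1–5, even when uniform, cannot yield a version of those theorems that is uniform in $W$, or any polynomial rate for the selected estimator. The example has a growing number of correlation parameters. It says nothing against choosing from a fixed short list, or against selecting penalty parameters.

**Remark 2.** The proof of Theorem 2.2 shows that $|\hat\theta|\le n$ with probability tending to one. The theorem therefore also holds for minimization over the cube $[-n,n]^d$. So an oracle inequality with a remainder of order $d\log n/n$, as in Feng and Simon (2019), fails for LsoCV followed by a refit on all subjects, even when the fit is affine in the tuning parameters.

**Remark 3.** We have not determined the exact power of $\log n$. We expect the lower bound in Theorem 2.2 to be the true order, but do not prove this. The exponent 7 in Theorem 2.3 has not been optimized.

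## 3. Efficient estimation in the same class

The candidate class is not too large to be learned from the data. Let $\hat e_i$ be the working independence residuals, and regress $u^T\hat e_i$ on $v^T\hat e_i$ within each knot interval:
$$
\tilde\theta_b=\frac{\sum_{b(i)=b}(v^T\hat e_i)(u^T\hat e_i)}{\sum_{b(i)=b}(v^T\hat e_i)^2},\qquad b=1,\dots,d.
$$

**Theorem 3.1.** *Under the assumptions of Theorem 2.3, $\tilde\theta\in\Theta_n$ with probability tending to one, and $L(\tilde\theta)/L(\Sigma)\to1$ in probability.*

## Appendix: Technical proofs

We first prove Theorem 2.1. Lemmas A.1 and A.2 then give the band matrix estimates, and Lemmas A.3–A.5 connect them to the two criteria. The remaining theorems follow.

The constants $c,C>0$ may change from line to line. "With high probability" means with probability tending to one, and $\|\cdot\|_4$ denotes the $L^4$ norm of a random variable.

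**Proof of Theorem 2.1.** The matrix $\tilde A=W^{-1/2}AW^{1/2}$ is an orthogonal projection, so its diagonal blocks are positive semi-definite. Since $A_{ii}=W_i^{1/2}\tilde A_{ii}W_i^{-1/2}$,
$$
\|A_{ii}\|\le\sqrt{\kappa_n}\operatorname{tr}(A_{ii})\le\delta_n:=C\sqrt{\kappa_n}\,p/n\to0.
$$
By (2), for large $n$ either criterion lies between $(1-3\delta_n)|\hat e|^2/n$ and $(1+3\delta_n)|\hat e|^2/n$. Comparing $\hat W$ with $I$ gives
$$
|Y-A(\hat W)Y|^2\le(1+7\delta_n)|Y-A(I)Y|^2.
$$
The matrix $A(I)$ projects orthogonally onto the column space of $X$, so by Pythagoras' theorem
$$
|A(\hat W)Y-A(I)Y|^2\le7\delta_n|Y-A(I)Y|^2.
$$
The result follows because $E|Y-A(I)Y|^2\le nR(I)+\operatorname{tr}(\Sigma)$. ∎

### Random band matrices

Let $q$ be odd. Let $\Lambda$ be a $(q+1)\times(q+1)$ covariance matrix with eigenvalues in $[c,C]$ that is unchanged when the order of the coordinates is reversed. Let $g_b\sim N(0,\Lambda)$, $b\in\mathbb Z$, be independent. Form the array $(G_{lb})$ whose column $b$ holds $g_b$ in rows $b,\dots,b+q$ and zeros elsewhere.

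For an integer interval $J=[i,j]$, let $G_J$ be the submatrix with columns $J$ and rows $i,\dots,j+q$. Call the rows $i+q,\dots,j$ *inner*. They meet no column outside $J$. The constants in Lemmas A.1 and A.2 depend only on $q$ and the eigenvalue bounds for $\Lambda$.

**Lemma A.1.** *For every interval $J$, $\ \|\log_+\{1/\sigma_{\min}(G_J)\}\|_4\le C|J|^{1/2}$.*

*Proof.* **Step 1: single minors.** Let $\Delta$ be an $\ell\times\ell$ minor of the array that is not identically zero. Given all its columns except $g_b$, it equals $\omega^Tg_b$ for some $\omega\neq0$. So $\log|\Delta|$ is conditionally distributed as $\frac12\log(\omega^T\Lambda\omega)+\log|N(0,1)|$.

It follows that the martingale differences obtained by revealing the columns one at a time are bounded in $L^4$. Burkholder's inequality gives the first bound below. The second, for any band entry $G_{lb}$ of the minor, follows from $\omega^T\Lambda\omega\ge c|\omega|_\infty^2$:
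$$
\bigl\|\log|\Delta|-E\log|\Delta|\bigr\|_4\le C\sqrt\ell,\qquad
E\log|\Delta|\ge E\log|\partial\Delta/\partial G_{lb}|-C. \tag{6}
$$

**Step 2: subadditivity.** Call a maximal minor of $G_J$ *full* if it uses all inner rows. There are at most $4^q$ full minors. Let $U(J)$ be the logarithm of the largest of their absolute values, and put $U_\ell=U([1,\ell])$.

Adjacent intervals $J_1,J_2$ share $q$ rows. By Laplace expansion, a maximal minor of $G_{J_1\cup J_2}$ is a signed sum of at most $2^q$ products of maximal minors of $G_{J_1}$ and $G_{J_2}$. If it uses all inner rows of $J_1$ and $J_2$, the factors are full. Hence
$$
U(J_1\cup J_2)\le U(J_1)+U(J_2)+C. \tag{7}
$$
Also $\sum_{b\in J}\log|G_{bb}|\le U(J)\le\sum_{b\in J}\log|g_b|$. By Fekete's lemma, $\Gamma=\lim EU_\ell/\ell$ exists, $|\Gamma|\le C$ and $EU_\ell\ge\Gamma\ell-C$.

**Step 3: the reverse inequality.** Let $\ell\ge q$, and let $\Delta$ be a full minor of $G_{[1,\ell]}$ that is not identically zero. For some $j$, it omits $j$ of the last $q$ rows and $q-j$ of the first $q$.

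Take $k$ translates of $\Delta$ with period $\ell+q$. Their row ranges are disjoint. Between the first two translates lie $q$ unused columns $\ell+1,\dots,\ell+q$ and $q$ omitted rows $l_1<\dots<l_q$ in $[\ell+1,\ell+2q]$. Since $\ell+i\le l_i\le\ell+i+q$, each position $(l_i,\ell+i)$ is in the band. The same holds at every junction.

Add these rows and columns at all junctions. The result is a full minor of $G_{[1,k(\ell+q)-q]}$. Its mixed derivative in the $q(k-1)$ entries just listed is, up to sign, the product of the $k$ translates. By (6),
$$
EU_{k(\ell+q)-q}\ge kE\log|\Delta|-Ck.
$$
Dividing by $k$ and letting $k\to\infty$ gives $E\log|\Delta|\le\Gamma\ell+C$.

By (6), $U_\ell$ is within $C\sqrt\ell$ in $L^4$ of $\max_\Delta E\log|\Delta|$, where the maximum is over full minors. Together with Step 2, this yields
$$
\|U_\ell-\Gamma\ell\|_4\le C\sqrt\ell. \tag{8}
$$
For $\ell<q$, (8) is immediate from Step 2.

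**Step 4: all minors.** Let $U^*=\max_{J\subset[1,\ell]}\{U(J)-\Gamma|J|\}_+$. Every such interval $J$ is a disjoint union of dyadic intervals, with at most two of each length. By (7) and (8),
$$
\|U^*\|_4\le C\sum_{2^j\le\ell}(\ell/2^j)^{1/4}2^{j/2}\le C\sqrt\ell.
$$

An arbitrary maximal minor of $G_J$ omits $q$ rows. For each omitted inner row $l$, cut $J$ between columns $l-1$ and $l$. This leaves at most $q+1$ pieces, and the minor uses all their inner rows. By Laplace expansion, its absolute value is at most $C\exp\{\Gamma|J|+(q+1)U^*\}$.

Write $\mathcal D(J)=\det(G_J^TG_J)$, with $\mathcal D(\emptyset)=1$. For $J\subset[1,\ell]$, the Cauchy–Binet formula gives
$$
e^{2U(J)}\le\mathcal D(J)\le C\ell^q\exp\{2\Gamma|J|+2(q+1)U^*\}.
$$
By Cramer's rule and Fischer's determinant inequality,
$$
\sigma_{\min}(G_{[1,\ell]})^{-2}\le\sum_{b=1}^\ell\frac{\mathcal D([1,b-1])\,\mathcal D([b+1,\ell])}{\mathcal D([1,\ell])}
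\le C\ell^{2q+1}\exp\{4(q+1)U^*+2|U_\ell-\Gamma\ell|\}.
$$
Taking logarithms completes the proof. ∎

Now let $G=G_{[1,d]}$, let $\lambda_j$ be the eigenvalues of $G^TG$, and let $\tau=e^{-2\nu}$. Define $K=\sqrt\tau\,G(G^TG+\tau I)^{-1}$ and
$$
F(G)=\sum_j\frac{\tau}{\lambda_j+\tau},\qquad
M(G)=\sum_j\frac{\tau\lambda_j}{(\lambda_j+\tau)^2}=\sum_{l,b}K_{lb}^2.
$$
We use the same notation for other matrices. The quantity $F$ is a smoothed count of the eigenvalues below $\tau$, and $M$ is a smoothed count of those near $\tau$.

We also use the *rank inequality*, a consequence of eigenvalue interlacing. If symmetric matrices $N$ and $N'$ differ by a matrix of rank $j$, then $|\operatorname{tr}\psi(N)-\operatorname{tr}\psi(N')|$ is at most $j$ times the total variation of $\psi$.

**Lemma A.2.** *If $\nu$ is large enough and $d\ge\nu^2$, then*
$$
cd/\nu^3\le EM(G)\le Cd/\nu^2,\qquad \operatorname{Var}M(G)\le Cd.
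$$

The lower bound combines two known ideas. One is to perturb many independent variables slightly while keeping the likelihood ratio bounded [see Chatterjee (2019)]. The other is to bound a density of states by moving eigenvalues across a given level [Wegner (1981)].

*Proof.* **Variance.** Replacing one column of $G$ changes $G^TG$ by a matrix of rank at most 2, and so changes $M$ by at most 1. The Efron–Stein inequality gives the variance bound.

**Upper bound.** Let $N(J)$ be the number of singular values of $G_J$ below $e^{-\nu/2}$, and call $J$ *bad* if $N(J)>0$. By Lemma A.1,
$$
\Pr(J\text{ is bad})\le C|J|^2/\nu^4. \tag{9}
$$
For adjacent intervals, the rank inequality gives $N(J_1\cup J_2)\le N(J_1)+N(J_2)+2q$. By induction, if $J$ is dyadic, then $N(J)$ is at most $2q$ times the number of its bad dyadic subintervals, $J$ included. For dyadic $J$ with $\nu^2/2<|J|\le\nu^2$, therefore,
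$$
EN(J)\le C\sum_{2^j\le|J|}\frac{|J|}{2^j}\,\frac{4^j}{\nu^4}\le C.
$$
Cover $[1,d]$ by at most $4d/\nu^2$ consecutive intervals of this kind. Since adding columns cannot decrease $N$, we get $EN([1,d])\le Cd/\nu^2$. Finally, $M\le F\le N([1,d])+de^{-\nu}$.

**Lower bound, Step 1: approximate null vectors.** Let $|J|\ge q$. The vectors $x\in\mathbb R^J$ for which $G_Jx$ vanishes on the inner rows form a space of dimension at least $q$. Let $x^-$ and $x^+$ be the first $q$ and the last $q$ coordinates of $G_Jx$.

Call $J$ *rising* if $|x^-|\le|x^+|$ on a subspace of this space of dimension $(q+1)/2$. Call it *falling* if the reverse inequality holds on such a subspace. Because $q$ is odd, diagonalizing the form $|x^+|^2-|x^-|^2$ shows that at least one of these occurs. Reversing the order of rows and columns preserves the law of $G_J$ and exchanges the two properties. So each has probability at least $1/2$.

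Suppose that $J_1$ is rising and the next interval $J_2$ is falling. The two subspaces have total dimension $q+1$. They therefore contain vectors $x_1,x_2$, not both zero, that solve the $q$ equations $x_1^++x_2^-=0$. For $x=(x_1,x_2)$, the vector $G_{J_1\cup J_2}x$ vanishes outside its first $q$ and last $q$ rows, and
$$
|G_{J_1\cup J_2}x|^2=|x_1^-|^2+|x_2^+|^2\le2|x_1^+|^2\le2\|G_{J_1}\|^2|x^\circ|^2, \tag{10}
$$
where $x^\circ$ consists of the last $q$ coordinates of $x_1$.

**Step 2: a deformation.** Put $k=8q+2$ and $\ell=\lfloor\delta\nu^2\rfloor$. Let $J\subset[1,d]$ consist of $2k$ consecutive intervals of length $\ell$, grouped into $k$ pairs. By (9), we can fix $\delta>0$ so small that $|J|\le\nu^2$ and $\Pr(J\text{ is bad})\le4^{-k-1}$.

Choose a function $\varphi:\mathbb Z\to[0,2\nu]$ with increments at most $C/\nu$ in absolute value, such that:

- $\varphi=0$ outside $J$ and within distance $q$ of the ends of each pair;
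- $\varphi=2\nu$ within distance $q$ of the middle of each pair.

For $0\le s\le1$, define $G^s_{lb}=e^{s\{\varphi(l)-\varphi(b)\}}G_{lb}$. Only the columns $b\in J$ change. Each such $g_b$ becomes $e^{s\Phi_b}g_b$, where $\Phi_b$ is diagonal and $\|\Phi_b\|\le C/\nu$.

Let $\pi_s$ be the density of the law of $G^s$ with respect to that of $G$. Then
$$
\begin{aligned}
\log\pi_s(G^s)&=\sum_{b\in J}\Bigl\{\tfrac12g_b^T(e^{s\Phi_b}\Lambda^{-1}e^{s\Phi_b}-\Lambda^{-1})g_b-s\operatorname{tr}\Phi_b\Bigr\}\\
&\le\Bigl|\sum_{b\in J}(g_b^T\Phi_b\Lambda^{-1}g_b-\operatorname{tr}\Phi_b)\Bigr|+\frac C{\nu^2}\sum_{b\in J}|g_b|^2.
\end{aligned}
$$
The first sum in the last line has at most $\nu^2$ independent centered terms, each of variance at most $C/\nu^2$. So that line has bounded expectation, and it does not depend on $s$.

Let $\mathcal E$ be the event on which all of the following hold:

- the $2k$ intervals are alternately rising and falling;
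- $J$ is not bad;
- $\|G_J\|\le\nu$;
- $\sup_s\pi_s(G^s)\le C_0$.

The first requirement has probability at least $4^{-k}$, by independence. Each of the others fails with probability at most $4^{-k-1}$ if $\nu$ and the constant $C_0$ are large. Hence $\Pr(\mathcal E)\ge4^{-k-1}$.

**Step 3: the deformation creates small singular values.** Work on $\mathcal E$. For each pair, take $x$ from Step 1, extend it by zeros, and put $\tilde x_b=e^{\varphi(b)}x_b$. Since $\varphi$ vanishes on the support of $Gx$, we have $G^1\tilde x=Gx$. Also $|\tilde x|\ge e^{2\nu}|x^\circ|$. By (10), $|G^1\tilde x|\le\sqrt2\,\nu\tau|\tilde x|$.

The $k$ vectors $\tilde x$ have disjoint supports, and each row lies in the support of at most two of their images. So $G^1_J$ has $k$ singular values no larger than $2\nu\tau$, and $F(G^1_J)\ge k-1/2$ for large $\nu$. On the other hand, $J$ is not bad, so $F(G_J)\le\nu^2e^{-\nu}\le1/2$.

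Setting to zero the entries of $G^TG$ that link $J$ to its complement is a change of rank at most $4q$. The same holds for $G^1$, which agrees with $G$ outside the columns $J$. Therefore
$$
F(G^1)-F(G)\ge k-1-8q=1\qquad\text{on }\mathcal E. \tag{11}
$$

**Step 4: the count can change only through $M$.** Let $\Phi_{\rm r}$ and $\Phi_{\rm c}$ be the diagonal matrices of the values of $\varphi$ on rows and on columns, so that $dG^s/ds=\Phi_{\rm r}G^s-G^s\Phi_{\rm c}$. With $K$ evaluated at $G^s$,
$$
\frac d{ds}F(G^s)=2\operatorname{tr}(K^TK\Phi_{\rm c})-2\operatorname{tr}(KK^T\Phi_{\rm r})=2\sum_{l,b}\{\varphi(b)-\varphi(l)\}K_{lb}^2.
$$
Let $M_J$ be the sum of $K_{lb}^2$ over the pairs with $l\in J$ or $b\in J$. The derivative is at most $4\nu M_J(G^s)$. By (11), $\int_0^1M_J(G^s)\,ds\ge1/(4\nu)$ on $\mathcal E$. Changing measure for each $s$ gives
$$
EM_J(G)=E\int_0^1\frac{M_J(G^s)}{\pi_s(G^s)}\,ds\ge\frac{\Pr(\mathcal E)}{4C_0\nu}\ge\frac c\nu.
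$$
The interval $[1,d]$ contains at least $d/(2\nu^2)$ disjoint blocks $J$, and $\sum_JM_J\le2M$. This proves the lower bound. ∎

### Reduction of the criteria

From now on we work in model (4) under (a)–(c). Let $N_q$ be the cardinal B-spline of degree $q$, supported on $[0,q+1]$. Let $B$ be the $n\times p$ matrix with entries $B_{il}=N_q(dx_i-l+q+1)$, so that $P=B(B^TB)^{-1}B^T$. Put
$$
h_i=P_{ii},\qquad H=\operatorname{diag}(h_i),\qquad D=H(I-H)^{-1},
$$
$$
G=m^{-1/2}B^TZ,\qquad S=Z^TPZ,\qquad V=Z^TD^2Z,\qquad \zeta=Z^TDz.
$$
The matrices $V$ and $Z^TZ$ are diagonal.

**Lemma A.3.** *For large $n$, the eigenvalues of $B^TB/m$ and the numbers $mh_i$ lie in $[c,C]$, and $G$ is a band matrix of the type considered above. With high probability, all the numbers $\zeta_b$, $mV_{bb}$ and $(Z^TZ)_{bb}/m$ lie in $[c,C]$, and*
$$
\|PZ\|+m\|PDZ\|+m\|PHZ\|\le C\sqrt{\log n}.
$$

*Proof.* Let $\beta(t)=\{N_q(t+q),\dots,N_q(t)\}^T$ for $0<t<1$, and put
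$$
\Lambda_m=\frac1m\sum_{j=1}^m\beta(t_j)\beta(t_j)^T,\qquad t_j=\frac{j-1/2}m.
$$
The coordinates of $\beta$ are linearly independent polynomials, so $\Lambda_m$ converges to a positive definite matrix. It is invariant under reversal, because $N_q(t)=N_q(q+1-t)$ and the grid is symmetric.

The matrix $B^TB/m$ is a sum of $d$ shifted copies of $\Lambda_m$, and each index is covered between 1 and $q+1$ times. This bounds its eigenvalues. The bound on $h_i$ follows from $(q+1)^{-1}\le|\beta(t)|^2\le1$. The columns of $G$ are independent, and column $b$ holds an $N(0,s_0\Lambda_m)$ vector in rows $b,\dots,b+q$.

Chi-squared tail bounds and a union bound give $\sum_{b(i)=b}z_i^2\asymp m$ for all $b$, with high probability. This gives the bounds on $\zeta$, $V$ and $Z^TZ$. Finally, $G$, $\sqrt m\,B^TDZ$ and $\sqrt m\,B^THZ$ each have $q+1$ nonzero diagonals, with centered Gaussian entries of bounded variance. Their norms are at most $C\sqrt{\log n}$ with high probability, and $\|B(B^TB)^{-1}\|\le Cm^{-1/2}$. ∎

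Let CV denote either criterion. Put $\chi=1$ for LsoCV and $\chi=0$ for LsoCV\*, and define
$$
\Psi(\theta)=\theta^T(S+\chi V)\theta-2\theta_0\zeta^T\theta.
$$

**Lemma A.4.** *There is a random variable $\epsilon_n=O_p\{(\log n/m)^{1/2}\}$ such that, with high probability, for all $\theta\in\mathbb R^d$,*
$$
\bigl|n\{\mathrm{CV}(\theta)-\mathrm{CV}(0)\}-\Psi(\theta)\bigr|\le\epsilon_n\bigl(\theta^TS\theta+|\theta|^2/m+\sqrt d\,|\theta|+d\bigr).
$$

*Proof.* Work on the event of Lemma A.3. Put $\mathbf a=PZ\theta$ and $\mathbf b=DZ\theta$. Then
$$
|\mathbf a|^2=\theta^TS\theta,\qquad |\mathbf b|^2=\theta^TV\theta\le C|\theta|^2/m,\qquad \mathbf a^TQw=0.
$$
By (c),
$$
Qw=\theta_0z+\eta+e,\qquad e=Q\mathbf f-P(\theta_0z+\eta),\qquad |e|=O_p(\sqrt d). \tag{12}
$$
So $|Qw|=O_p(\sqrt n)$. Since $\|DZ\|\le Cm^{-1/2}$ and $E|Z^TD\eta|^2\le Cd/m$,
$$
|Z^TDQw-\theta_0\zeta|=O_p(\sqrt{d/m}). \tag{13}
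$$

*The exact criterion.* The reduction of (1) to ordinary least squares remains valid when a subject is deleted. The leave-one-out predictions of ordinary least squares are obtained by applying $P-DQ$ to the response. Every prediction of $y_i$ is a multiple of $u$. So, up to a term free of $\theta$,
$$
n\,\mathrm{LsoCV}(\theta)=|w-(P-DQ)(w-Z\theta)|^2=|(I+D)Qw+\mathbf a-\mathbf b+D\mathbf a|^2.
$$
Expanding, and using $\|D\|\le C/m$, we find that $n\{\mathrm{LsoCV}(\theta)-\mathrm{LsoCV}(0)\}$ equals
$$
|\mathbf a|^2+|\mathbf b|^2-2\mathbf b^TQw-2\mathbf a^T\mathbf b+O\bigl\{m^{-1}(|\mathbf a|^2+|\mathbf b|^2)+m^{-1}(|\mathbf a|+|\mathbf b|)|Qw|\bigr\}.
$$
Here $|\mathbf a^T\mathbf b|\le\|PDZ\|\,|\mathbf a|\,|\theta|$ and $|Qw|/m=O_p(\sqrt{d/m})$. Lemma A.3 and (13) give the claim.

*The approximate criterion.* By (3), $A_{ii}=h_iu(u-\theta_{b(i)}v)^T$. Moreover, $u^T\hat e_i=(Qw+\mathbf a)_i$ and $(u-\theta_{b(i)}v)^T\hat e_i=\{Q(w-Z\theta)\}_i$. Hence
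$$
n\{\mathrm{LsoCV}^*(\theta)-\mathrm{LsoCV}^*(0)\}=|\mathbf a|^2+2\mathbf a^THQw-2\mathbf a^TPHQZ\theta-2\theta^TZ^TQHQw.
$$
We have $|HQw|=O_p(\sqrt{d/m})$ and $\|PHQZ\|\le C\sqrt{\log n}/m$. Since $\|D-H\|\le C/m^2$,
$$
|Z^TQHQw-Z^TDQw|\le\bigl(\|Z\|\,\|D-H\|+\|PZ\|\,\|H\|\bigr)|Qw|=O_p\bigl(\sqrt{d\log n/m}\bigr).
$$
The claim again follows from (13). ∎

For $\rho\ge0$ with $\rho+\chi>0$, the minimizer of $\Psi(\theta)+\rho|\theta|^2$ is
$$
\theta(\rho)=\theta_0(S+\chi V+\rho I)^{-1}\zeta.
$$

**Lemma A.5.** *(i) Let $\rho$ be nonrandom, with $\tau=\rho+\chi/m\in[n^{-1},n^{-a/4}]$. With high probability,*
$$
\frac{cd}{\tau\log^3n}\le\theta(\rho)^TS\theta(\rho)\le\frac{Cd}{\tau\log^2n},
$$
*where $c$ and $C$ do not depend on $\rho$.*

*(ii) With high probability, $|\theta(\rho)|_\infty\le C\sqrt{\log n}/\rho$ for all $\rho\in[1/m,1]$.*

*Proof.* Let $\sigma=(\sigma_1,\dots,\sigma_d)^T$ consist of independent random signs, independent of the data. Replacing each $z_i$ by $\sigma_{b(i)}z_i$ preserves the law of $z$. It leaves $V$ and $\zeta$ unchanged and conjugates $S$ by $\operatorname{diag}(\sigma)$. With $T=\chi V+\rho I$, it turns $\theta(\rho)$ into
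$$
\theta_0\operatorname{diag}(\sigma)(S+T)^{-1}\operatorname{diag}(\zeta)\sigma, \tag{14}
$$
and it turns $\theta(\rho)^TS\theta(\rho)$ into $\sigma^TN\sigma$, where
$$
N=\theta_0^2\operatorname{diag}(\zeta)(S+T)^{-1}S(S+T)^{-1}\operatorname{diag}(\zeta).
$$
It suffices to prove the claims for these quantities. Condition on $z$, on the event of Lemma A.3.

(i) We have $c\tau I\le T\le C\tau I$, so $\|N\|\le C/\tau$. Let $s_j$ be the eigenvalues of $T^{-1/2}ST^{-1/2}$. Then
$$
\operatorname{tr}N\asymp\frac1\tau\operatorname{tr}\{T^{1/2}(S+T)^{-1}S(S+T)^{-1}T^{1/2}\}=\frac1\tau\sum_j\frac{s_j}{(1+s_j)^2}.
$$
Since $S=G^T(B^TB/m)^{-1}G$, the Courant–Fischer theorem gives $s_j\asymp\lambda_j/\tau$, uniformly in $j$, for the ordered eigenvalues. Changing $s$ by a bounded factor changes $s/(1+s)^2$ by a bounded factor. Hence $\operatorname{tr}N\asymp M(G)/\tau$.

Here $\nu\asymp\log n$ and $d\ge n^a$. By Lemma A.2 and Chebyshev's inequality, $cd/\log^3n\le M(G)\le Cd/\log^2n$ with high probability. Given $z$, the variable $\sigma^TN\sigma$ has mean $\operatorname{tr}N$ and variance at most
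$$
2\|N\|\operatorname{tr}N\le C(\operatorname{tr}N)^2/M(G).
$$
A second application of Chebyshev's inequality proves (i).

(ii) Up to sign, each coordinate of (14) is a linear combination of the $\sigma_b$ whose coefficient vector has norm at most $C/\rho$. Hoeffding's inequality and a union bound give the claim on a grid of mesh $n^{-2}$ in $[1/m,1]$. The derivative of (14) in $\rho$ has norm at most $C\sqrt d\,m^2\le Cn^2$, so the claim extends to the whole interval. ∎

### Proofs of the remaining theorems

By (5) and the triangle inequality,
$$
\sup_\theta\bigl|\{nL(\theta)\}^{1/2}-(\theta^TS\theta)^{1/2}\bigr|\le\{nL(0)\}^{1/2}=O_p(\sqrt d). \tag{15}
$$

**Proof of Theorem 2.2.** Take $\chi=1$ and write $|\theta|_*^2=\theta^T(S+V)\theta$. The statements below hold with high probability.

We have $|\theta|^2\le Cm|\theta|_*^2$ and $|\zeta^T\theta|\le C\sqrt n\,|\theta|_*$. The error in Lemma A.4 is therefore at most $C\epsilon_n(|\theta|_*^2+n)$, and
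$$
n\{\mathrm{LsoCV}(\theta)-\mathrm{LsoCV}(0)\}\ge\tfrac12|\theta|_*^2-Cn.
$$
So the quadratic function LsoCV has a unique minimizer $\hat\theta$, and $|\hat\theta|_*^2\le Cn$. In particular $|\hat\theta|^2\le Cnm\le n^2$, as stated in Remark 2.

The minimizer $\bar\theta=\theta(0)$ of $\Psi$ also satisfies $|\bar\theta|_*^2\le Cn$. Applying Lemma A.4 at both points gives
$$
|\hat\theta-\bar\theta|_*^2=\Psi(\hat\theta)-\Psi(\bar\theta)\le C\epsilon_nn=o_p(n/\log^3n).
$$
Lemma A.5(i), with $\tau=1/m$, gives $cn/\log^3n\le\bar\theta^TS\bar\theta\le Cn/\log^2n$. The same bounds, with other constants, then hold for $\hat\theta^TS\hat\theta$. The theorem follows from (15). ∎

**Proof of Theorem 2.3.** (i) Since $r\to\infty$, both $0$ and $\theta_0\mathbf 1$ lie in $\Theta_n$ for large $n$. By (3), for $\theta\in\Theta_n$ and large $n$,
$$
\kappa\{W(\theta)\}\le4(1+|\theta|_\infty^2)\le4\{1+(1+r)^2\log^8n\}\le\kappa_n.
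$$
This gives Condition 5. Condition 1 holds because the errors are Gaussian, and Condition 2 holds because $\operatorname{tr}(A_{ii})=h_i\asymp d/n$.

By (3) and the definition of $\Theta_n$,
$$
\xi\{\Sigma,W(\theta)\}\le C(1+|\theta|_\infty^2)\le C(1+|\theta|^2/d)\log^8n.
$$
By (5),
$$
nR\{W(\theta)\}\ge\operatorname{tr}(A^TA\Sigma)=\sum_ih_i\{1+s_0(\theta_{b(i)}-\theta_0)^2\}\ge c(d+|\theta|^2).
$$
Thus $\xi/\operatorname{tr}(A^TA\Sigma)\le Cd^{-1}\log^8n$ uniformly over $\Theta_n$. In view of (b), this implies Conditions 3 and 4.

(ii) We first locate the minimizers over the ball $\mathcal B=\{\theta:|\theta|\le r\sqrt d\}$ and then show that they lie in $\Theta_n$. The statements below hold with high probability, for either value of $\chi$.

Put $\rho_0=c_1/(r\log^3n)$ and $\rho_1=C_1/r$, where $c_1$ is a small constant and $C_1$ a large one. The assumptions on $\kappa_n$ give $r=o(m/\log^4n)$ and, for large $n$, $1/m\le\rho_0<\rho_1\le n^{-a/4}/2$. By Lemma A.5(i),
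$$
C\sqrt d\,|\theta(\rho_0)|\ge\theta_0\zeta^T\theta(\rho_0)\ge\theta(\rho_0)^TS\theta(\rho_0)\ge crd/c_1.
$$
Also $|\theta(\rho_1)|\le C\sqrt d/\rho_1$. We can therefore fix $c_1$ and $C_1$ so that $|\theta(\rho_1)|<r\sqrt d<|\theta(\rho_0)|$.

By continuity, there is $\bar\rho\in(\rho_0,\rho_1)$ such that $\bar\theta=\theta(\bar\rho)$ has norm $r\sqrt d$. For $\theta\in\mathcal B$,
$$
\begin{aligned}
\Psi(\theta)-\Psi(\bar\theta)&=(\theta-\bar\theta)^T(S+\chi V+\bar\rho I)(\theta-\bar\theta)+\bar\rho(|\bar\theta|^2-|\theta|^2)\\
&\ge(\theta-\bar\theta)^T(S+\rho_0I)(\theta-\bar\theta).
\end{aligned} \tag{16}
$$

Let $\check\theta$ be any minimizer of CV over $\mathcal B$. On $\mathcal B$ we have $|\zeta^T\theta|\le Crd$, and the error in Lemma A.4 is at most $\epsilon_n(\theta^TS\theta+3rd)$. The inequalities $\mathrm{CV}(\check\theta)\le\mathrm{CV}(0)$ and $\Psi(\bar\theta)\le0$ then show that $\check\theta^TS\check\theta$ and $\bar\theta^TS\bar\theta$ are at most $Crd$. By Lemma A.4 and (16),
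$$
(\check\theta-\bar\theta)^T(S+\rho_0I)(\check\theta-\bar\theta)\le C\epsilon_nrd. \tag{17}
$$

Assumption (b) gives $\epsilon_nd=O_p(n^{-1/8}\sqrt{\log n})$. So (17) implies
$$
|\check\theta-\bar\theta|^2\le C\epsilon_nd\,r^2\log^3n=o_p(r^2).
$$
With Lemma A.5(ii), this gives $|\check\theta|_\infty\le Cr\log^{7/2}n$ and $|\check\theta|\ge r\sqrt d/2$. Hence $\check\theta\in\Theta_n$. Since $\Theta_n\subset\mathcal B$, the two sets have the same minimizers, and (17) holds for every minimizer $\hat\theta$ over $\Theta_n$.

It remains to bound $\bar\theta^TS\bar\theta$ from below. Diagonalizing $S+\chi V$ shows that $\theta(\rho)^T(S+\chi V)\theta(\rho)$ is nonincreasing in $\rho$. By Lemma A.5(i) at $\rho_1$,
$$
\bar\theta^TS\bar\theta\ge\theta(\rho_1)^TS\theta(\rho_1)-\bar\theta^TV\bar\theta\ge\frac{crd}{\log^3n}-\frac{Cr^2d}m.
$$
The last term is $o(rd/\log^4n)$. By (17) and (15), $nL(\hat\theta)\ge crd/\log^3n$. Substituting the value of $r$ and using $d\asymp p$ completes the proof. ∎

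**Proof of Theorem 3.1.** Under working independence, $v^T\hat e_i=z_i$ and $u^T\hat e_i=(Qw)_i$. Hence $\tilde\theta=(Z^TZ)^{-1}Z^TQw$. By (12),
$$
\tilde\theta-\theta_0\mathbf 1=(Z^TZ)^{-1}Z^T(\eta+e).
$$
Lemma A.3 and the independence of $\eta$ and $z$ give $|\tilde\theta-\theta_0\mathbf 1|^2=O_p(d/m)=o_p(1)$. So $\tilde\theta\in\Theta_n$ with high probability. Moreover,
$$
|PZ(\tilde\theta-\theta_0\mathbf 1)|^2=O_p(d\log n/m)=o_p(1),
$$
whereas $nL(\Sigma)\ge|P\eta|^2\sim\chi^2_p$. The result follows from (5) and the triangle inequality. ∎
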